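\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,algorithm,hyperref}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb R}\newcommand{\CC}{\mathbb C}
\newcommand{\F}{\mathbb F}\newcommand{\E}{\mathbb E}
\newcommand{\bA}{\mathbf A}\newcommand{\bG}{\mathbf G}
\newcommand{\bI}{\mathbf I}\newcommand{\bM}{\mathbf M}
\newcommand{\bR}{\mathbf R}\newcommand{\bT}{\mathbf T}
\newcommand{\bU}{\mathbf U}\newcommand{\bW}{\mathbf W}
\newcommand{\ba}{\mathbf a}\newcommand{\bb}{\mathbf b}
\newcommand{\bg}{\mathbf g}\newcommand{\bh}{\mathbf h}
\newcommand{\bs}{\mathbf s}\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}\newcommand{\bz}{\mathbf z}
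\newcommand{\cN}{\mathcal N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\poly}{poly}

\title{\bf Sampling on the Riemann Sphere with Applications to\\
Optimal Sketches for Complex Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sketching replaces a tall regression problem by a short one with almost the same
objective function. For complex $\ell_p$-regression, the existing approach first
converts the input into a real problem. We show that this conversion loses a power of
the accuracy $\epsilon$, and we determine the correct power. For a complex problem with
$d$ unknowns and $1\le p<\infty$, we select and rescale
$\poly(d)\,\epsilon^{-2d/(d+p+1)}$ rows that preserve the objective everywhere up to a
factor $1\pm\epsilon$. The running time is $O(\nnz(\bA)+\poly(d/\epsilon))$, and the
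factor $\poly(d)$ is at most $O(d)$ when $\epsilon\le2^{-d}$. If $p$ is not an even
integer, this size is optimal among all sketches up to a constant factor for each fixed
$d$, and up to a factor $\poly(d)$ in general. For real inputs, the same algorithm
attains the optimal rate recently found by Li, with size and running time now
polynomial in $d$. Our main tool is a covering bound for complex affine functions in
the chordal metric, whose exponent is half of that given by counting real parameters.
\end{abstract}

\section{Introduction}

Regression problems often have far more observations than unknowns. Given an
$n\times d$ matrix $\bA$ with $n\gg d$ and a vector $\bb$, one would like to replace
\begin{equation}\label{eq:reg}
 \min_{\bx}\|\bA\bx-\bb\|_p^p
\end{equation}
by a problem whose size does not depend on $n$, and to do so in about the time it takes
to read the input. The number of rows needed has been studied for decades when the data
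are real. Complex data, which are common in signal processing, are usually handled by
separating real and imaginary parts. In this work we show that strictly smaller
sketches are possible if the complex structure is kept.

\paragraph{Sketching Complex Regression.}
Feng, Roosta and Woodruff \cite[Theorem 5]{FRW} reduce complex $\ell_p$-regression to
real $\ell_p$-regression through Gaussian embeddings of $\CC$ into real $\ell_p$. For
constant $p<\infty$, their theorem gives running time $O(\nnz(\bA)+\poly(d/\epsilon))$
and success probability $0.98$. The resulting instance has $2d$ unknowns and at least
$n$ rows. Its compression is left to methods for real matrices, whose performance
depends on how $d$ compares with $\log(1/\epsilon)$.

\paragraph{Sketch Size in High Dimension.}
Up to logarithmic factors, $d^{\max\{1,p/2\}}\epsilon^{-2}$ rows always suffice
\cite{BLM,LT,CP}. The logarithms were recently removed for $p=1$ \cite{RR}, for $1<p<2$
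\cite{DK1}, and, at fixed $\epsilon$, for $p>2$ \cite{PT,DK2}. Such bounds pass to
complex matrices by averaging over phases, which doubles the dimension
\cite[Section 2.2]{DK2}. Li \cite{LiLower} proved a lower bound that matches up to
logarithms when $d\gtrsim\log(1/\epsilon)$, $\epsilon$ is small and $p$ is not an even
integer. In this range, doubling the dimension costs only a constant factor.

\paragraph{Sketch Size in Low Dimension.}
For smaller $d$, the dimension enters the exponent of $\epsilon$. For real problems
with fixed $d$ and $p$ not an even integer, the optimal size is
$\Theta_{d,p}(\epsilon^{-2d/(d+2p+1)})$. The lower bound is from \cite{BLM,LLW}. The
upper bound is due to Matou\v sek \cite{Mat} and Siegel \cite{Sie} for $p=1$, to Li,
Lin and Woodruff \cite{LLW} for integer $p$ up to logarithms, and to Li \cite{Li} in
general. Li's constant depends on $d$ in an unspecified way, and his algorithm runs in
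polynomial time for constant $d$. Combining \cite{FRW} with \cite{Li} gives the best
general bound we know of for complex problems in fixed dimension,
\begin{equation}\label{eq:old}
 O_{d,p}\big(\epsilon^{-2d/(d+p+1/2)}\big)\ \text{rows}.
\end{equation}
More is known when $d=p=1$. This case is the planar geometric median, for which Afshani
and Schwiegelshohn \cite{AS} obtain $\epsilon^{-2/3}$ up to logarithms.

\paragraph{Contributions.}
Our main result, Theorem~\ref{thm:main}, has the running time and success probability
of \cite[Theorem 5]{FRW} for every $d$ and every constant $p\in[1,\infty)$. When
$\epsilon\le2^{-d}$, it returns
\[
 O_p\big(d^{\max\{3-2p,\,1-p\}}\,\epsilon^{-2d/(d+p+1)}\big)
\]
rescaled rows of the complex input. This improves the exponent in \eqref{eq:old} for
every $d$ and $p$. For example, $\ell_1$-regression with two complex unknowns needs
$\Theta(\epsilon^{-1})$ rows, whereas \eqref{eq:old} gives $\epsilon^{-8/7}$. For real
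inputs we obtain Li's exponent with the same explicit power of $d$, in time polynomial
in $d$.

Theorem~\ref{thm:lower} shows that $\Omega_p(d^{-p-1}\epsilon^{-2d/(d+p+1)})$ rows are
necessary when $p$ is not an even integer, even if the rows of the sketch are
arbitrary. It also shows that no real sketch can beat the exponent in \eqref{eq:old}.
For $\epsilon>2^{-d}$ our algorithm still applies, but we claim no improvement over the
high-dimensional bounds above.

We follow the plan of Li \cite{Li}, which builds on \cite{Mat,Sie}: write $|z|^p$ as a
polynomial plus a remainder, preserve the polynomial exactly, and control the remainder
by chaining and the partial coloring theorem of Rothvoss \cite{Rot}. Li treats the
remainder with low-crossing matchings and packing bounds for set systems. These tools
see only the number of real parameters. We replace them by a new covering theorem
(Theorem~\ref{thm:cover}), which yields the better exponent, the explicit dependence on
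$d$, and an efficient construction of the nets.

\paragraph{Notation.}
Matrices and vectors are bold, $\bM_i$ is the $i$-th row of $\bM$, and $\bM^*$ is its
conjugate transpose. We write $\|\cdot\|$ for the Euclidean norm and $\nnz(\bA)$ for
the number of non-zero entries. As in \cite{FRW}, we assume $n\le\nnz(\bA)$. The
exponent $p\ge1$ is fixed. Constants in $O(\cdot)$, $\lesssim$, $\asymp$ and
$\poly(\cdot)$ depend only on $p$ unless indicated. Real arithmetic, elementary
functions and random draws have unit cost. A standard complex Gaussian has density
$\pi^{-1}e^{-|z|^2}$. We treat both fields $\F\in\{\R,\CC\}$ together by setting
\[
 \beta=\dim_\R\F,\qquad \alpha=\frac{2\beta d}{\beta(d+1)+2p}.
\]
Thus $\alpha=2d/(d+p+1)$ over $\CC$ and $\alpha=2d/(d+2p+1)$ over $\R$. We will use
\begin{equation}\label{eq:alpha}
 \frac2\alpha=1+\frac1d+\frac{2p}{\beta d},\qquad
 \alpha\ge\frac1{1+p},\qquad 0<2-\alpha\le\frac{2+4p}{d}.
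\end{equation}

\begin{definition}[Sketches and coresets]
An $\epsilon$-sketch of an instance $(\bA,\bb)$ over $\F$ is an instance
$(\tilde\bA,\tilde\bb)$ over $\F$ with
$\|\tilde\bA\bx-\tilde\bb\|_p^p=(1\pm\epsilon)\|\bA\bx-\bb\|_p^p$ for all $\bx\in\F^d$.
It is an $\epsilon$-coreset if its rows are positive multiples of rows of
$[\bA\ \bb]$. A real $\epsilon$-sketch of a complex instance is a real instance in the
$2d$ unknowns $(\operatorname{Re}\bx,\operatorname{Im}\bx)$ with the same guarantee.
\end{definition}

A minimizer of an $\epsilon$-sketch is a $(1+O(\epsilon))$-approximate solution of
\eqref{eq:reg}.

\begin{definition}[Chordal distance]\label{def:chordal}
The chordal metric on $\CC$ is
$\chi(z,z')=|z-z'|/\sqrt{(1+|z|^2)(1+|z'|^2)}\le1$. Complex affine functions
$\ell_1,\dots,\ell_n$ on a common space induce the pseudometric
\[
 \rho(\bx,\by)=\Big(\frac1n\sum_{i=1}^n
 \chi\big(\ell_i(\bx),\ell_i(\by)\big)^2\Big)^{1/2}.
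\]
A set is $\eta$-separated if its pairwise distances exceed $\eta$. It is an $\eta$-net
of $X$ if every point of $X$ is within $\eta$ of one of its points. A net need not lie
inside $X$.
\end{definition}

\section{Sketching Complex Affine Functions}\label{sec:tools}

This section constructs nets for $\rho$ and uses them to discard a constant fraction of
the rows of a matrix. Its proofs appear in Appendix~\ref{app:tools}.

\subsection{Chordal Net Sampling}

A net point is generated by solving $d$ random linear equations.

\begin{algorithm}[H]
\caption{Sample a Net Point}\label{alg:net}
\begin{algorithmic}[1]
\STATE \textbf{Input:} affine functions $\ell_1,\dots,\ell_n:\CC^d\to\CC$, radius
$\eta\in(0,1]$
\STATE Set $k=\lceil1200\,d/\eta^2\rceil$, and $f_{-j}(\bx)=x_j$ for $j\in[d]$
\FOR{$j\in[k]$, independently}
\STATE Draw $i_j\in[n]$ uniformly and, independently, $R_j\ge1$ with
$\Pr(R_j\ge r)=1/r$ for $r\ge1$
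\STATE Set $f_j=\ell_{i_j}/R_j$
\ENDFOR
\STATE Draw a uniform $d$-subset $B$ of $\{-d,\dots,-1\}\cup[k]$ and independent
standard complex Gaussians $(g_j)_{j\in B}$
\STATE \textbf{Output:} the solution $\by$ of $f_j(\by)=g_j$ $(j\in B)$, or $\mathbf0$
if this system is singular
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:cover}
There is an absolute constant $C_0\ge1$ such that, for all affine functions
$\ell_1,\dots,\ell_n$ on $\CC^d$, all $\eta\in(0,1]$ and all $\bx$ with
$\|\bx\|_\infty\le1$, the output of Algorithm~\ref{alg:net} satisfies
\[
 \Pr\big(\rho(\bx,\by)\le\eta\big)\ge(\eta/C_0)^{2d}.
\]
\end{theorem}

\begin{corollary}\label{cor:net}
Let $\eta\in(0,1]$ and $L=(5C_0/\eta)^{2d}$. Every $\eta$-separated subset of $\CC^d$
has at most $(2C_0/\eta)^{2d}$ points. An $\eta$-net of $\{\|\bx\|_\infty\le1\}$ with at
most $L$ points can be found with probability $1-\delta$ in time
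$\poly(n,L,\log(1/\delta))$.
\end{corollary}

\begin{remark}
The coefficients of the $\ell_i$ may be arbitrarily large. Packing bounds of Haussler's
type \cite{Hau} cost $\eta^{-2}$ per real parameter, which would be $\eta^{-4d}$ here.
The exponent $2d$ is optimal: for the $dk$ functions $\Lambda(x_l-j/k)$, with
$l\in[d]$, $j\in[k]$ and $\Lambda$ large, the $k^d$ points of $\{1/k,\dots,1\}^d$ are
$(dk)^{-1/2}$-separated.
\end{remark}

\subsection{Application to Row Reduction}

The chordal metric is relevant to regression because the error in approximating $|z|^p$
by a polynomial can be concentrated near $z=0$. The next lemma is a pointwise
counterpart of the total variation estimate in \cite[Lemma 2.2]{Li}.

\begin{lemma}\label{lem:poly}
For each integer $t\ge1$, one can compute in time $\poly(t)$ a real polynomial $P_t$ of
degree at most $t/2$ with the following property. If $e_t(r)=r^p-P_t(r^2)$ and
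$\psi_t(z)=e_t(\min\{|z|,1/2\})$, then
\[
 |\psi_t(z)-\psi_t(z')|\lesssim t^{-p}\chi(tz,tz')\qquad\text{for all }z,z'\in\CC.
\]
\end{lemma}

Let $\mathcal P_t$ be the following space of real-valued functions of a unit row vector
$\bu\in\F^{d+1}$. Over $\R$, it consists of the homogeneous polynomials of degree
$2\lfloor t/2\rfloor$. Over $\CC$, it consists of the real-valued polynomials that are
homogeneous of degree $\lfloor t/2\rfloor$ in each of $\bu$ and $\bar\bu$. Counting
monomials gives $\dim\mathcal P_t\le\binom{d+t}{d}^\beta$. Since $\|\bu\|=1$, the space
contains the constants and the functions $\bu\mapsto P_t(|\bu\by|^2)$ for
$\by\in\F^{d+1}$.

Homogeneity lets us remove one parameter from $\by$. Let $H\subset\CC^{d+1}$ be the
union of the affine hyperplanes $\{y_k=2^{-l}\}$ with $k\in[d+1]$ and $l\in[d+2]$, and
let
\[
 X=\{\by\in H\cap\F^{d+1}:\ 1/4\le\|\by\|\le1/2\}.
\]
Below, $c\in(0,1)$ is an absolute constant that is fixed in
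Appendix~\ref{app:reduce}.

\begin{algorithm}[H]
\caption{Discard a Constant Fraction of the Rows}\label{alg:reduce}
\begin{algorithmic}[1]
\STATE \textbf{Input:} unit rows $\bu_1,\dots,\bu_n\in\F^{d+1}$, weights $w_i>0$,
degree $t$
\STATE Let $I$ index the $\lceil n/2\rceil$ smallest weights. Let $\rho$ be induced by
$\by\mapsto t\bu_i\by$ $(i\in I)$, and put $\bv(\by)=(w_i\psi_t(\bu_i\by))_{i\in I}$
\STATE Set $\eta_j=15C_0\,2^{-j}(cn)^{-1/(2d)}$, $\lambda_j=10\sqrt{dj}$ and
$J=\max\{j\ge0:4^{dj}\le n\}$
\STATE Build an $\eta_J$-net $\cN_J\subset H$ of $X$ by applying
Corollary~\ref{cor:net} in each hyperplane (take one point if $\eta_J\ge1$)
\FOR{$j=J,\dots,1$}
\STATE Let $\cN_{j-1}$ be a maximal $\eta_{j-1}$-separated subset of $\cN_j$, and let
$\pi_j:\cN_j\to\cN_{j-1}$ be a nearest-point map
\ENDFOR
\STATE Let $V$ be the space of $\bs\in\R^I$ with $\sum_{i\in I}s_iw_if(\bu_i)=0$ for all
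$f\in\mathcal P_t$ and $\ip{\bs}{\bv(\by)}=0$ for all $\by\in\cN_0$
\STATE Let $\mathcal K$ be the set of $\bs\in V$ with
$|\ip{\bs}{\bz}|\le\lambda_j\|\bz\|$ for all $\bz=\bv(\by)-\bv(\pi_j\by)$,
$\by\in\cN_j$, $j\in[J]$
\STATE Let $\bs$ be the point of $\mathcal K\cap[-1,1]^I$ nearest to a standard Gaussian
$\bg\in\R^I$
\STATE Negate $\bs$ if this increases the number of coordinates equal to $-1$
\STATE \textbf{Output:} $w_i'=(1+s_i)w_i$ for $i\in I$, and $w_i'=w_i$ for $i\notin I$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:reduce}
Suppose that $\sum_iw_i\le1$, $t\ge1$ and $\binom{d+t}{d}^\beta\le cn$. Then
Algorithm~\ref{alg:reduce} can be implemented in time $\poly(n)$. With probability
$1-O(1/n)$, its output is non-negative, has sum at most $1$, has at most $(1-c)n$
non-zero entries, and satisfies
\begin{equation}\label{eq:reduce}
 \Big|\sum_i(w_i'-w_i)|\bu_i\by|^p\Big|
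 \lesssim\sqrt d\;t^{-p}\,n^{-\frac12-\frac1{2d}}\,\|\by\|^p
 \qquad\text{for all }\by\in\F^{d+1}.
\end{equation}
\end{theorem}

\begin{remark}
The algorithm builds only nets with at most $n^2$ points. The finer scales are
controlled by the randomness of $\bg$. This is why the exponent in the running time does
not depend on $d$.
\end{remark}

\section{Optimal Sketch Size for Complex Regression}\label{sec:main}

\subsection{The Upper Bound}

We need two preprocessing steps, both proved in Appendix~\ref{app:main} by standard
methods. The first removes the dependence on $n$. The second is an approximate form of
Lewis's change of density \cite{Lew}.

\begin{lemma}\label{lem:sample}
With probability at least $0.99$, an $\epsilon$-coreset with $\poly(d/\epsilon)$ rows
can be computed in time $O(\nnz(\bA)+\poly(d/\epsilon))$.
\end{lemma}

\begin{lemma}\label{lem:lewis}
Let $\bM\in\F^{n\times k}$ have rank $k$ and no zero rows. In time $\poly(n)$ one can
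find an invertible $\bT$ such that $\sum_i\|\bM_i\bT\|^p=1$ and
$\|\bM\bT\by\|_p^p\gtrsim k^{-\max\{1,p/2\}}\|\by\|^p$ for all $\by\in\F^k$.
\end{lemma}

Define
\[
 \gamma=\max\{3,p+1\},\qquad
 Q=\begin{cases}
 d^{\gamma-2p}=d^{\max\{3-2p,\,1-p\}}&\text{if }\epsilon\le2^{-d},\\
 d^\gamma&\text{if }\epsilon>2^{-d}.
 \end{cases}
\]

\begin{algorithm}[H]
\caption{Coreset for Real or Complex $\ell_p$-regression}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\bA\in\F^{n\times d}$, $\bb\in\F^n$, accuracy $\epsilon$
\STATE Set $m=\lceil KQ\epsilon^{-\alpha}\rceil$ for a large constant $K=K(p)$, and let
$t$ be the largest integer with $\binom{d+t}{d}^\beta\le cm$
\STATE Compute an $(\epsilon/3)$-coreset $[\bA'\ \bb']$ by Lemma~\ref{lem:sample} and
delete its zero rows
\STATE Let $\bM$ consist of a maximal independent set of its columns, and compute $\bT$
by Lemma~\ref{lem:lewis}
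\STATE Set $w_i=w_i^0=\|\bM_i\bT\|^p$ and $\bu_i=\bM_i\bT/\|\bM_i\bT\|$, padded with
zeros to length $d+1$
\WHILE{more than $m$ weights are non-zero}
\STATE Update the non-zero weights by Algorithm~\ref{alg:reduce} with degree $t$
\ENDWHILE
\STATE \textbf{Output:} the rows $(w_i/w_i^0)^{1/p}[\bA'\ \bb']_i$ with $w_i>0$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Fix $p\in[1,\infty)$. Let $d\ge1$, $\bA\in\F^{n\times d}$, $\bb\in\F^n$ and
$0<\epsilon\le1/2$. With probability at least $0.98$, Algorithm~\ref{alg:main} runs in
time $O(\nnz(\bA)+\poly(d/\epsilon))$ and returns an $\epsilon$-coreset whose number of
rows is
\[
 O\big(Q\,\epsilon^{-2d/(d+p+1)}\big)\ \text{ if }\F=\CC,\qquad
 O\big(Q\,\epsilon^{-2d/(d+2p+1)}\big)\ \text{ if }\F=\R.
\]
The implied constants and the degree of the polynomial depend only on $p$.
\end{theorem}

\begin{proof}
The errors of the rounds are dominated by a geometric series, so the last round
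determines the total. We first bound this total in terms of $m$ and $t$, and then
estimate $t$ separately for large and small $\epsilon$.

Assume for now that $t\ge1$ and $m\gtrsim K$. Both facts are checked in each case below.
Every round starts with more than $m$ rows, so Theorem~\ref{thm:reduce} applies. Each
successful round multiplies the number of rows by at most $1-c$. Hence all rounds
succeed with probability $1-O(1/m)\ge0.99$. Summing \eqref{eq:reduce} over the rounds
gives
\[
 \Big|\sum_i(w_i-w_i^0)|\bu_i\by|^p\Big|
 \lesssim\sqrt d\,t^{-p}m^{-\frac12-\frac1{2d}}\|\by\|^p .
\]
Every residual $\bA'\bx-\bb'$ equals $\bM\bT\by$ for some $\by$, which we pad with
zeros. Its cost is $\sum_iw_i^0|\bu_i\by|^p$ before the loop and
$\sum_iw_i|\bu_i\by|^p$ in the output. By Lemma~\ref{lem:lewis}, the output is therefore
a $\delta$-coreset of $(\bA',\bb')$, where
\begin{equation}\label{eq:delta}
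 \delta^2\lesssim d^{\gamma}\,t^{-2p}\,m^{-1-1/d}.
\end{equation}
It suffices to prove $\delta^2\lesssim\epsilon^2/K$ with a constant independent of $K$.
Then $\delta\le\epsilon/3$ for large $K$, and the two approximations together have error
at most $\epsilon$.

\paragraph{Case 1: $\epsilon>2^{-d}$.}
Here $m\ge Kd^3$, so $cm\ge(d+1)^2$ and $t\ge1$ for large $K$. By \eqref{eq:alpha},
$\epsilon^{-\alpha}\ge2^{-2-4p}\epsilon^{-2}$. Thus \eqref{eq:delta} gives
$\delta^2\lesssim d^\gamma/m\lesssim\epsilon^2/K$.

\paragraph{Case 2: $\epsilon\le2^{-d}$.}
By \eqref{eq:alpha}, $m\ge Kd^{\gamma-2p}2^{d/(1+p)}$. So $m\gtrsim K$ and, for large
$K$ and all $d$,
\[
 cm\ge\max\big\{(d+1)^2,\ 2^{d/(2+2p)}\big\}.
\]
In particular $t\ge1$, and $y=(cm)^{1/(\beta d)}$ is at least $2^{1/(4+4p)}$. Put
$\theta=2t/d$. By the maximality of $t$,
\[
 y<\binom{d+2t}{d}^{1/d}\le(1+\theta)(1+1/\theta)^\theta .
\]
The right side tends to $1$ as $\theta\to0$, so $\theta\gtrsim1$. It is also at most
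$e(1+\theta)$, so $\theta\gtrsim y$. Hence $t\gtrsim d\,m^{1/(\beta d)}$. Now
\eqref{eq:delta} and \eqref{eq:alpha} give
\[
 \delta^2\lesssim Q\,m^{-2/\alpha}\le Q^{1-2/\alpha}\epsilon^2/K\lesssim\epsilon^2/K .
\]
The last step holds because $(2/\alpha-1)|\log Q|\lesssim(\log d)/d$.

\paragraph{Running time.}
Only Lemma~\ref{lem:sample} reads the whole input. After it, $\poly(d/\epsilon)$ rows
remain. Lemma~\ref{lem:lewis} and each of the $O(\log(d/\epsilon))$ rounds take time
polynomial in that number.
\end{proof}

\begin{remark}
If a real instance is required, as in \cite{FRW}, first apply Lemma~\ref{lem:sample}.
Replace each complex residual $z$ by the real residuals
$\operatorname{Re}(e^{2\pi\mathrm ij/L}z)$ for $j\in[L]$, where $L=O(1/\epsilon)$. Since
$|\cos|^p$ is Lipschitz, the sum of their absolute $p$-th powers is a fixed multiple of
$(1\pm\epsilon)|z|^p$. Theorem~\ref{thm:main} over $\R$ then gives a real
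$O(\epsilon)$-sketch with $\poly(d)\,\epsilon^{-2d/(d+p+1/2)}$ rows in the same time.

For $p=\infty$, the same substitution with $L=O(\epsilon^{-1/2})$ has relative error at
most $1-\cos(\pi/L)\le\epsilon$. It takes time $O(\epsilon^{-1/2}\nnz(\bA))$, in place
of $2^{\tilde O(1/\epsilon^2)}\nnz(\bA)$ in \cite{FRW}. This polygon approximation is
classical \cite{SN}.
\end{remark}

\subsection{The Lower Bound}

For even $p$, the objective is a polynomial, and Carath\'eodory's theorem gives exact
coresets of size independent of $\epsilon$. For all other $p$, the exponent in
Theorem~\ref{thm:main} is the best possible.

\begin{theorem}\label{thm:lower}
Suppose $p\ge1$ is not an even integer. For every $d\ge1$ and $0<\epsilon\le1/4$, there
is an instance over $\F$ with $d$ unknowns all of whose $\epsilon$-sketches have
$\Omega(d^{-p-\beta/2}\epsilon^{-\alpha})$ rows. If $\F=\CC$, all real
$\epsilon$-sketches of this instance have $\Omega(d^{-p-1/2}\epsilon^{-2d/(d+p+1/2)})$
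rows. The constants depend only on $p$.
\end{theorem}

We use harmonic expansions, as \cite{BLM,LLW} do for real problems of fixed dimension.
Write $(x)_k=x(x+1)\cdots(x+k-1)$, and set $a=\beta d/2$, $b=\beta/2$ and $h=a+b$. For
unit rows $\bu,\bu'\in\F^{d+1}$ let $v(\bu,\bu')=|\bu\bu'^*|^2$. We need the addition
formula on projective spaces; see, e.g., \cite{Hog}.

\begin{fact}\label{fact:zonal}
For a uniformly random unit row $\bz$, the variable $v(\bu,\bz)$ has density
proportional to $v^{b-1}(1-v)^{a-1}$ on $[0,1]$. Its orthogonal polynomials $Z_k$,
normalized by $Z_k(1)=1$, satisfy
\[
 v^{b-1}(1-v)^{a-1}Z_k(v)=\frac{(-1)^k}{(a)_k}\frac{\mathrm d^k}{\mathrm dv^k}
 \big[v^{k+b-1}(1-v)^{k+a-1}\big]
\]
and $\E\big[Z_k(v(\bu,\bz))Z_l(v(\bu',\bz))\big]=\mathbf1_{k=l}\,Z_k(v(\bu,\bu'))/D_k$.
Here $D_0=1$, and $D_k=(2k+h-1)(h)_{k-1}(a)_k/(k!\,(b)_k)$ for $k\ge1$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
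A fine discretization of the uniform measure on the sphere of $\F^{d+1}$ gives an
instance with $\|\bA\bx-\bb\|_p^p=(1\pm\epsilon)(\|\bx\|^2+1)^{p/2}$. By homogeneity and
continuity, an $\epsilon$-sketch with $m$ rows yields $\bM\in\F^{m\times(d+1)}$ with
$\|\bM\by\|_p^p=(1\pm3\epsilon)\|\by\|^p$ for all $\by$. A real sketch of the complex
instance yields such a matrix in $\R^{m\times(2d+1)}$. So both claims follow once we
show that any such $\bM$ over $\F$ has $m\gtrsim d^{-\nu}\epsilon^{-\alpha}$, where
$\nu=p+b$.

Normalizing the non-zero rows of $\bM$ gives unit rows $\bu_i$ and weights $w_i$ with sum
$1$. The function $f(\bz)=\sum_iw_iv(\bu_i,\bz)^{p/2}$ satisfies
$|f/\E f-1|\le24\epsilon$ on the sphere. We bound its variance from below.

\paragraph{Expanding the variance.}
For $q>0$ let $\mu_k(q)=\E[v^qZ_k(v)]$, so that $v^q=\sum_kD_k\mu_k(q)Z_k(v)$ in $L_2$.
Integrating by parts $k$ times gives
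\[
 \mu_k(q)=\mu_0(q)\,\frac{q(q-1)\cdots(q-k+1)}{(q+h)_k}.
\]
Put $v_{ij}=v(\bu_i,\bu_j)$ and $E_k=\sum_{i,j}w_iw_jZ_k(v_{ij})$. By
Fact~\ref{fact:zonal}, $E_k\ge0$ and
\begin{equation}\label{eq:var}
 (24\epsilon)^2\ge\frac{\operatorname{Var}f}{(\E f)^2}=\sum_{k\ge1}c_kE_k,
 \qquad c_k=D_k\frac{\mu_k(p/2)^2}{\mu_0(p/2)^2}.
\end{equation}
We will repeatedly use $\Gamma(x+r)/\Gamma(x)\asymp x^r$ for $x\ge1/2$ and bounded
$r\ge0$, together with $a\asymp h$. Let $q=p/2$. As $q$ is not an integer,
$|q(q-1)\cdots(q-k+1)|\asymp k!\,k^{-q-1}$. Therefore, uniformly in $d$ and $k\ge1$,
\begin{equation}\label{eq:ck}
 c_k\asymp\frac{(h)_k}{(q+h)_k}\cdot\frac{(a)_k}{(q+h)_k}\cdot\frac{k!}{(b)_k}\cdot
 k^{-2q-2}\asymp k^{-\nu-1}\Big(\frac h{h+k}\Big)^{\nu}.
\end{equation}

\paragraph{Comparison with integer powers.}
For an integer $L\ge1$, we have $\mu_k(L)=(b)_LL!/((L-k)!\,(h)_{L+k})$ if $k\le L$, and
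$\mu_k(L)=0$ otherwise. The numbers $D_k\mu_k(L)$ are non-negative, and evaluating the
expansion at $v=1$ shows that they sum to $1$. For $L\ge\nu+1$ set
$\omega_L=\Gamma(L-\nu)/L!\asymp L^{-\nu-1}$. We claim that
\begin{equation}\label{eq:mix}
 \sum_{L\ge\nu+1}\omega_LD_k\mu_k(L)\lesssim c_k\qquad(k\ge1).
\end{equation}
If $k<\nu+1$, the left side is $O(1)$ and $c_k\gtrsim1$. If $k\ge\nu+1$, substitute
$L=k+j$. Gauss's formula states that
$\sum_j\frac{(x)_j(y)_j}{j!(z)_j}=\frac{\Gamma(z)\Gamma(z-x-y)}{\Gamma(z-x)\Gamma(z-y)}$
for $x,y>0$ and $z>x+y$. The left side of \eqref{eq:mix} thus equals
\[
 D_k\frac{\Gamma(k-\nu)(b)_k}{(h)_{2k}}\sum_{j\ge0}\frac{(k-\nu)_j(k+b)_j}{j!\,(h+2k)_j}
 =(2k+h-1)\frac{\Gamma(k-\nu)}{k!}\,\frac{\Gamma(a+\nu)}{\Gamma(a)}\,
 \frac{\Gamma(h+k-1)}{\Gamma(h+k+\nu)}.
\]
This has the same order as \eqref{eq:ck}, which proves the claim.

\paragraph{Using the number of rows.}
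For each $L$, the non-negative quantity $S_L=\sum_{k\ge1}D_k\mu_k(L)E_k$ satisfies
\[
 S_L=\sum_{i,j}w_iw_jv_{ij}^L-\mu_0(L)
 \ge\frac1m-\prod_{j=0}^{L-1}\Big(1-\frac a{h+j}\Big)
 \ge\frac1m-\Big(1+\frac Lh\Big)^{-a}.
\]
Here we kept only the terms $i=j$, as in the proof of the Welch bound. So
$S_L\ge1/(2m)$ for $L\ge L_0=(\nu+1)h(2m)^{1/a}$. By \eqref{eq:var} and \eqref{eq:mix},
\[
 \epsilon^2\gtrsim\sum_{L\ge L_0}\omega_LS_L\gtrsim\frac{L_0^{-\nu}}m
 \gtrsim d^{-\nu}m^{-1-\nu/a}=d^{-\nu}m^{-2/\alpha}.
\]
Since $\alpha/2<1$, this implies $m\gtrsim d^{-\nu}\epsilon^{-\alpha}$.
\end{proof}

\begin{remark}
When $d\lesssim\log(1/\epsilon)$, Theorems~\ref{thm:main} and~\ref{thm:lower} differ by
at most a power of $\log(1/\epsilon)$ that depends only on $p$. For larger $d$, the
bounds of \cite{LT,LiLower} apply to coresets over both fields: the upper bound by
averaging over phases, and the lower bound because a coreset of a real instance is real.
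Hence, for small $\epsilon$ and $p$ not an even integer, the worst-case coreset size is
$d^{\max\{1,p/2\}}\epsilon^{-\alpha}$ for every $d$, up to a factor
$\log^{O(1)}(d/\epsilon)$.
\end{remark}

\section{Conclusion}

For fixed $d$ and $p$ not an even integer, sketches for complex $\ell_p$-regression need
$\Theta(\epsilon^{-2d/(d+p+1)})$ rows in the worst case. A coreset of this size can be
found in input-sparsity time, and no real sketch attains it. Our upper and lower bounds
are explicit in $d$ over both fields, but we have not determined the exact power of $d$.
For complex inputs with $p>2$ and $\epsilon\le2^{-d}$, the remaining gap is a factor
$d^2$.

\appendix

\section{Omitted Proofs in Section~\ref{sec:tools}}\label{app:tools}

\subsection{Proof of Theorem~\ref{thm:cover}}

We begin with the effect of Gaussian noise on a single value.

\begin{lemma}\label{lem:noise}
Let $z\in\CC$ and $r=\max\{1,|z|\}$. Let $\zeta$ be $\sigma\ge0$ times a standard complex
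Gaussian. Then $\E\chi(z,z+\zeta)^2\le29\,\theta/r$, where
$\theta=\min\{1,\sigma^2/r^2\}$.
\end{lemma}

\begin{proof}
Assume $\sigma>0$ and write $z'=z+\zeta$. We split the expectation over three events.

If $|\zeta|\le r/2$, then $1+|z|^2\ge r^2$ and $1+|z'|^2\ge r^2/4$. So
$\chi^2\le4|\zeta|^2/r^4\le r^{-2}$, and this event contributes at most $4\theta/r$.

If $|\zeta|>r/2$ and $|z'|^2\ge r$, then $\chi^2\le2/(1+|z|^2)+2/(1+|z'|^2)\le4/r$. By
Markov's inequality this event has probability at most $4\theta$, so it contributes at
most $16\theta/r$.

If $|\zeta|>r/2$ and $|z'|^2<r$, then $\zeta$ lies in a set of area at most $\pi r$ on
which its density is at most $(\pi\sigma^2)^{-1}e^{-r^2/(4\sigma^2)}$. With
$y=r^2/\sigma^2$, this event has probability at most $ye^{-y/4}/r\le9\theta/r$.
\end{proof}

We now compare the output of Algorithm~\ref{alg:net} with a Gaussian perturbation of
$\bx$. A leave-one-out argument for leverage scores, in the spirit of \cite{Hau,CLM},
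shows that the perturbation stays close to $\bx$. The Cauchy--Binet formula then
compares the two densities. The complex structure is used in this second step: the real
Jacobian of a complex linear map is $|\det|^2$, which is also the weight appearing in
Cauchy--Binet.

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Let $\ba_j$ be the row vector that is the linear part of $f_j$. Call $j$ \emph{active}
if $|f_j(\bx)|\le1$. The negative indices are active, so
$\bG=\sum_{j\text{ active}}\ba_j^*\ba_j\succeq\bI$. Given $f_1,\dots,f_k$, let $\bh$ be
$\bG^{-1/2}$ times a standard complex Gaussian vector. The density $\varphi$ of
$\bx+\bh$ is at most $\pi^{-d}\det\bG$ everywhere.

\paragraph{The perturbation is close to $\bx$.}
Let $r_i=\max\{1,|\ell_i(\bx)|\}$. Let $\sigma_i^2$ be the variance of $\ell_i(\bx+\bh)$
given $f_1,\dots,f_k$, and put $\theta_i=\min\{1,\sigma_i^2/r_i^2\}$.

Draw one more independent sample $f_{k+1}=\ell_i/R$. Let
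$\bG_+=\bG+\ba_{k+1}^*\ba_{k+1}$ if $k+1$ is active, and $\bG_+=\bG$ otherwise. For
$j\in[k+1]$, let $\tau_j=\ba_j\bG_+^{-1}\ba_j^*$ if $j$ is active, and $\tau_j=0$
otherwise. These variables are exchangeable and their sum is at most $d$. Hence
$\E\tau_{k+1}\le d/(k+1)$.

Condition on $f_1,\dots,f_k$ and $i$. With probability $1/(2r_i)$ we have
$R\in[r_i,2r_i]$. In that case $k+1$ is active, and the Sherman--Morrison formula gives
$\tau_{k+1}=\sigma_i^2/(R^2+\sigma_i^2)\ge\theta_i/5$. With Lemma~\ref{lem:noise}, we get
\begin{equation}\label{eq:close}
 \E\rho(\bx,\bx+\bh)^2\le29\,\E\frac1n\sum_i\frac{\theta_i}{r_i}
 \le290\,\E\tau_{k+1}\le\frac{\eta^2}4 .
\end{equation}

\paragraph{Comparing the densities.}
Discard the extra sample and condition on $f_1,\dots,f_k$. Let $N=\binom{k+d}{d}$, and
let $\Delta_B=|\det(\ba_j)_{j\in B}|^2$. By a change of variables, the law of the output
dominates the measure with density
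\[
 q(\by)=\frac1{N\pi^d}\sum_{|B|=d}\Delta_B\exp\Big(-\sum_{j\in B}|f_j(\by)|^2\Big).
\]
By Cauchy--Binet, the numbers $\Delta_B/\det\bG$ form a probability distribution on the
$d$-subsets of the active indices. Let $Y(\by)$ be the mean of
$\sum_{j\in B}|f_j(\by)|^2$ under this distribution. Dropping the other subsets and
applying Jensen's inequality, we obtain
\begin{equation}\label{eq:dom}
 q(\by)\ge\frac{\det\bG}{N\pi^d}\,e^{-Y(\by)}\ge\frac{e^{-Y(\by)}}N\,\varphi(\by).
\end{equation}
For active $j$ we have $\E_\bh|f_j(\bx+\bh)|^2=|f_j(\bx)|^2+\ba_j\bG^{-1}\ba_j^*\le2$.
So $\E Y(\bx+\bh)\le2d$.

By this bound, \eqref{eq:close} and Markov's inequality, the events
$\rho(\bx,\bx+\bh)\le\eta$ and $Y(\bx+\bh)\le8d$ hold together with probability at least
$1/2$. Integrate \eqref{eq:dom} over the set $\{\rho(\bx,\cdot)\le\eta,\ Y\le8d\}$ and
average over $f_1,\dots,f_k$. This gives
\[
 \Pr\big(\rho(\bx,\by)\le\eta\big)\ge\frac{e^{-8d}}{2N}.
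\]
The theorem follows because $N\le(e(k+d)/d)^d\le(1202\,e/\eta^2)^d$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:net}}

\begin{proof}
Consider a finite $\eta$-separated set. Rescaling the variable changes only the
coefficients of the $\ell_i$, so we may assume that the set lies in
$\{\|\bx\|_\infty\le1\}$. The closed balls of radius $\eta/2$ around its points are
disjoint. By Theorem~\ref{thm:cover}, each has mass at least $(\eta/(2C_0))^{2d}$ under
one common probability measure. This proves the first claim.

For the second, let $\theta=\eta/5$. Fix a maximal $2\theta$-separated subset of
$\{\|\bx\|_\infty\le1\}$. It has at most $L$ points. Run Algorithm~\ref{alg:net} with
radius $\theta$ independently $\lceil L\log(L/\delta)\rceil$ times. With probability
$1-\delta$, each point of the fixed set is within $\theta$ of some output, so the outputs
form a $3\theta$-net. A greedily chosen maximal $2\theta$-separated subset of the outputs
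is then a $5\theta$-net. It has at most $L$ points by the first claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:poly}}

\begin{proof}
Fix an explicit smooth even function $\hat\kappa$ that is supported in $[-1,1]$ and
equals $1$ near $0$. Its inverse Fourier transform $\kappa$ is a Schwartz function with
$\int\kappa=1$ and $\int v^j\kappa(v)\,dv=0$ for $j\ge1$. Let
$\kappa_t(v)=t\kappa(tv)$, $F(\theta)=|\sin\theta|^p$ and $F_t=F*\kappa_t$.

The function $F_t$ is a linear combination of the functions $\cos2j\theta$ with
$j\le t/2$. Hence $F_t(\theta)=P_t(\sin^2\theta)$ for a polynomial $P_t$ of degree at
most $t/2$. The coefficient $\hat F_j$ of $e^{2\mathrm ij\theta}$ in $F$ obeys
$\hat F_{j+1}=\hat F_j\,(j-p/2)/(j+1+p/2)$, so $P_t$ can be computed in time $\poly(t)$.

We claim that
\begin{equation}\label{eq:deriv}
 |F'(\theta)-F_t'(\theta)|\lesssim\frac{t^{1-p}}{1+t^2\theta^2}
 \qquad(0<\theta\le\pi/6).
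\end{equation}
As $F$ is Lipschitz, $F_t'=F'*\kappa_t$. Also $|F'(v)|\le p|v|^{p-1}$ almost everywhere.
This gives \eqref{eq:deriv} when $t\theta\le1$.

Suppose $t\theta>1$. Let $k=\lceil p\rceil+1$, and let $T$ be the Taylor polynomial of
$F'$ at $\theta$ of degree $k-1$. On $(0,\pi/4]$ we have $|F^{(j)}(v)|\lesssim v^{p-j}$
for $j\le k+1$. It follows that, for almost all real $v$,
\[
 |F'(\theta-v)-T(\theta-v)|\lesssim\theta^{p-1-k}|v|^k .
\]
For $|v|\le\theta/2$ this is Taylor's theorem. For $|v|>\theta/2$, the bound holds
separately for $F'(\theta-v)$ and for each term of $T$. Convolution with $\kappa_t$
preserves polynomials, so the left side of \eqref{eq:deriv} is
$O(\theta^{p-1-k}t^{-k})=O(t^{1-p}(t\theta)^{-2})$. This proves the claim.

Substituting $r=\sin\theta$ gives $|e_t'(r)|\lesssim t^{1-p}/(1+t^2r^2)$ on $(0,1/2]$.
Therefore
\[
 |\psi_t(z)-\psi_t(z')|\lesssim t^{-p}\big|\arctan(t|z|)-\arctan(t|z'|)\big| .
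\]
The angle on the right lies in $[0,\pi/2]$, and its sine is
$\chi(t|z|,t|z'|)\le\chi(tz,tz')$. So it is at most $(\pi/2)\chi(tz,tz')$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reduce}}\label{app:reduce}

We use the subspace version of Rothvoss's theorem.

\begin{fact}[\cite{Rot}]\label{fact:rot}
There is an absolute constant $c_0\in(0,1)$ with the following property. Let
$V\subseteq\R^N$ be a subspace of codimension at most $c_0N$. Let
$\mathcal K\subseteq V$ be closed, convex and symmetric, with standard Gaussian measure
at least $e^{-c_0N}$ in $V$. With probability $1-e^{-\Omega(N)}$, the point of
$\mathcal K\cap[-1,1]^N$ nearest to a standard Gaussian vector in $\R^N$ has at least
$c_0N$ coordinates in $\{-1,1\}$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:reduce}]
Set $c=c_0/4$. The hypothesis implies $cn\ge1$ and $d,t\le n$.

\paragraph{Reduction to $X$.}
Take a non-zero $\by\in\F^{d+1}$. Multiply it by a scalar so that $\|\by\|=1/2$ and a
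coordinate of largest modulus is positive. That coordinate lies in
$[1/(2\sqrt{d+1}),1/2]$. A further factor in $(1/2,1]$ makes it equal to $2^{-l}$ for
some $l\in[d+2]$. So a multiple of $\by$ lies in $X$, and it suffices to prove
\eqref{eq:reduce} on $X$.

\paragraph{The nets.}
The set $H$ consists of $(d+1)(d+2)\le3^{2d}$ hyperplanes. Each is parametrized by its
$d$ free coordinates, which have modulus at most $1$ on $X$, and the functions
$t\bu_i\by$ are affine in these coordinates. Corollary~\ref{cor:net} thus gives
\begin{equation}\label{eq:sizes}
 |\cN_j|\le(15C_0/\eta_j)^{2d}=cn\,4^{dj}
\end{equation}
for $j\le J$. If $\eta_j\ge1$, then $\cN_j$ has one point and the bound still holds.
Since $cn4^{dJ}\le n^2$, the nets can be built in time $\poly(n)$ with failure
probability at most $1/n$. We condition on success. For the analysis only, we also fix an
$\eta_j$-net $\cN_j$ of $X$ satisfying \eqref{eq:sizes} for each $j>J$.

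\paragraph{The support.}
The codimension of $V$ is at most $\dim\mathcal P_t+|\cN_0|\le2cn\le c_0|I|$. By
\v Sid\'ak's inequality, the Gaussian measure of an intersection of symmetric slabs is at
least the product of their measures. So the measure of $\mathcal K$ in $V$ is at least
\[
 \prod_{j=1}^J\big(1-2e^{-50dj}\big)^{|\cN_j|}
 \ge\exp\Big(-4cn\sum_{j\ge1}(4e^{-50})^{dj}\Big)\ge e^{-c_0|I|}.
\]
By Fact~\ref{fact:rot}, with probability $1-e^{-\Omega(n)}$, one of $\pm\bs$ has at least
$c_0|I|/2\ge cn$ coordinates equal to $-1$. The corresponding weights vanish. The total
weight does not change, because $\mathcal P_t$ contains the constants.

\paragraph{The fine scales.}
Projection onto a closed symmetric convex set is odd and $1$-Lipschitz. For each fixed
$\bz$, Gaussian concentration therefore gives
$\Pr(|\ip{\bs}{\bz}|>\lambda\|\bz\|)\le2e^{-\lambda^2/2}$. Negating $\bs$ does not affect
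this event. For $j>J$ we have $n<4^{dj}$, so $|\cN_j||\cN_{j-1}|\le256^{dj}$ by
\eqref{eq:sizes}. Except with probability
$\sum_{j>J}2\,(256e^{-50})^{dj}\le4^{-d(J+1)}\le1/n$, we then have
\begin{equation}\label{eq:link}
 |\ip{\bs}{\bv(\by)-\bv(\by')}|\le\lambda_j\|\bv(\by)-\bv(\by')\|
\end{equation}
for all $j>J$, $\by\in\cN_j$ and $\by'\in\cN_{j-1}$. For $j\in[J]$, inequality
\eqref{eq:link} holds with $\by'=\pi_j\by$, because $\bs\in\mathcal K$.

\paragraph{Chaining.}
Every $i\in I$ has $w_i\le2/n$. So Lemma~\ref{lem:poly} gives
\[
 \|\bv(\by)-\bv(\by')\|\lesssim t^{-p}n^{-1/2}\rho(\by,\by')
 \qquad\text{for all }\by,\by'\in\CC^{d+1}.
\]
Fix $\by\in X$. For $j\ge J$, choose $\by_j\in\cN_j$ within $\eta_j$ of $\by$. For
$j=J,\dots,1$, let $\by_{j-1}=\pi_j\by_j$. Then $\rho(\by_j,\by_{j-1})\le3\eta_j$ for all
$j\ge1$. Moreover $\bv(\by_j)\to\bv(\by)$ and $\ip{\bs}{\bv(\by_0)}=0$. By
\eqref{eq:link},
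\[
 |\ip{\bs}{\bv(\by)}|\lesssim t^{-p}n^{-1/2}\sum_{j\ge1}\lambda_j\eta_j
 \lesssim\sqrt d\,t^{-p}n^{-\frac12-\frac1{2d}}.
\]
Since $|\bu_i\by|\le1/2$, we have $|\bu_i\by|^p=P_t(|\bu_i\by|^2)+\psi_t(\bu_i\by)$. The
polynomial terms cancel because $\bs\in V$. Hence
$\sum_i(w_i'-w_i)|\bu_i\by|^p=\ip{\bs}{\bv(\by)}$, which proves \eqref{eq:reduce}.

\paragraph{Running time.}
The set $\mathcal K\cap[-1,1]^I$ is given by $\poly(n)$ explicit linear constraints and
contains the unit ball of $V$. The squared distance to $\bg$ is strongly convex. So the
ellipsoid method finds, in time $\poly(n)$, a vector $\tilde\bs$ within $\xi=n^{-p-1}$ of
the projection $\bs$ in every coordinate. In the output we use
$s_i'=\max\{-1,\pm\tilde s_i-\xi\}$, with the common sign that gives more entries equal
to $-1$. For either sign, $\pm s_i-2\xi\le s_i'\le\pm s_i$. So at least as many weights
vanish as before, and the total weight does not increase. The additional error is at most
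$2\xi\|\by\|^p$, which \eqref{eq:reduce} absorbs because $t\le n$.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:sample}}

\begin{fact}[\cite{WZ}]\label{fact:wz}
Let $\bW\in\R^{n\times k}$. In time $O(\nnz(\bW)+n+\poly(k))$ one can compute a matrix
$\bW'$ with $\max\{1,n^{1-2/p}\}\poly(k\log n)$ rows such that, with constant
probability, $\|\bW\bx\|_p\le\|\bW'\bx\|_\infty\le\poly(k)\|\bW\bx\|_p$ for all $\bx$.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Let $\bW$ be the real $\beta n\times\beta(d+1)$ matrix of the map
$\by\mapsto[\bA\ \bb]\by$, and apply Fact~\ref{fact:wz}. A symmetric polytope with $N$
constraints in dimension $O(d)$ can be rounded by an ellipsoid within a factor $\poly(d)$
in time $N\poly(d\log N)$ \cite{Kha}. We do this for $\{\|\bW'\bx\|_\infty\le1\}$ in the
row space of $\bW'$, which takes time $O(n+\poly(d))$. With constant probability, we
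obtain $\bR$ such that $\bU=\bW\bR$ has the column space of $\bW$ and
$\|\bx\|\le\|\bU\bx\|_p\le\poly(d)\|\bx\|$.

Let $\bU_{(i)}$ be the block of $\beta$ rows that corresponds to input row $i$, and let
$\sigma_i=\|\bU_{(i)}\|_F^p$. We ignore zero rows. The function to be preserved is
$\Phi(\bx)=\sum_i\|\bU_{(i)}\bx\|^p\asymp\|\bU\bx\|_p^p$. It satisfies $\Phi\gtrsim1$ on
the unit sphere. Evaluating it on the coordinate vectors shows that
$S=\sum_i\sigma_i\le\poly(d)$.

Let $\bG$ be a real Gaussian matrix with $r=\lceil p\rceil+1$ columns. We compute all the
values $\hat\sigma_i=\|\bU_{(i)}\bG\|_F^p$ from $\bW(\bR\bG)$ in time
$O(\nnz(\bA)+\poly(d))$. The ratio $\|\bU_{(i)}\bG\|_F^2/\|\bU_{(i)}\|_F^2$ is a convex
combination of chi-squared variables with $r>p$ degrees of freedom. Jensen's inequality
thus gives $\E\hat\sigma_i\lesssim\sigma_i$ and
$\E\hat\sigma_i^{-1}\lesssim\sigma_i^{-1}$. By Markov's inequality, with probability at
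least $1/2$ both $\sum_i\hat\sigma_i$ and $\sum_i\sigma_i^2/\hat\sigma_i$ are $O(S)$. The
distribution $q_i\propto\hat\sigma_i$ then satisfies
\begin{equation}\label{eq:q}
 \sum_i\sigma_i^2/q_i\lesssim S^2 .
\end{equation}
Repeat the whole procedure a constant number of times and average the resulting
distributions. With probability $0.995$ some repetition succeeds. The average then
satisfies \eqref{eq:q} for the matrix $\bU$ of that repetition.

Draw $n_0$ rows independently from this distribution, and scale row $i$ by
$(n_0q_i)^{-1/p}$. The sampled objective $\hat\Phi$ has mean $\Phi$. Each function
$\|\bU_{(i)}\bx\|^p$ vanishes at $\mathbf0$ and is $p\sigma_i$-Lipschitz on the unit
ball, which has dimension $O(d)$. Symmetrization and Dudley's entropy bound give
\[
 \E\sup_{\|\bx\|\le1}|\hat\Phi(\bx)-\Phi(\bx)|
 \lesssim\Big(\frac d{n_0}\sum_i\frac{\sigma_i^2}{q_i}\Big)^{1/2}
 \le\frac{\poly(d)}{\sqrt{n_0}} .
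\]
For $n_0=\poly(d)/\epsilon^2$, Markov's inequality and homogeneity show that
$\hat\Phi=(1\pm\epsilon)\Phi$ everywhere with probability $0.995$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lewis}}

\begin{proof}
We may assume that $\bM$ has orthonormal columns. Consider the potential
\[
 \Psi(\bT)=|\det\bT|^{-p/k}\sum_i\|\bM_i\bT\|^p .
\]
We have $\Psi(\bI)\le n$. Also $\Psi(\bT)\ge n^{-p/2}$ for every invertible $\bT$, since
$\max_i\|\bM_i\bT\|^2\ge\|\bT\|_F^2/n\ge|\det\bT|^{2/k}/n$.

Start from $\bT=\bI$. At each step, rescale $\bT$ so that the weights
$w_i=\|\bM_i\bT\|^p$ sum to $1$, which leaves $\Psi$ unchanged. Put
$\bu_i=\bM_i\bT/\|\bM_i\bT\|$. If some unit vector $\bz$ has
$\sum_iw_i|\bu_i\bz|^2\le c'/k$, replace $\bT$ by $\bT(\bI+\bz\bz^*)$. This multiplies
$\Psi$ by
\[
 2^{-p/k}\sum_iw_i\big(1+3|\bu_i\bz|^2\big)^{p/2}
 \le2^{-p/k}\big(1+O(c'/k)\big)\le2^{-p/(2k)},
\]
provided $c'=c'(p)$ is small enough. So the process stops after $O(k\log(2n))$ steps.
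Each step is a definiteness test for a Hermitian matrix and takes time $\poly(n)$.

At the end, $\sum_iw_i|\bu_i\by|^2\ge c'/k$ for every unit $\by$. For $p\le2$, the
inequality $|\bu_i\by|^p\ge|\bu_i\by|^2$ gives $\|\bM\bT\by\|_p^p\ge c'/k$. For $p\ge2$,
Jensen's inequality gives $\|\bM\bT\by\|_p^p\ge(c'/k)^{p/2}$.
\end{proof}

\end{document}
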